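\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sr}{S^{\mathrm{reg}}}
\DeclareMathOperator{\tr}{tr}

\title[The price of discrete noisy observations]{Sharp asymptotics for the control of elliptic diffusions under cheap, discrete, noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

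\begin{document}

\begin{abstract}
A diffusion is controlled on the basis of measurements of its state with Gaussian noise. The controller chooses the time and the noise level $\beta$ of each measurement and pays $c\beta^{-p}$ for it, where $0<p\le2$. We find the leading term, as $c\to0$, of the gap between the optimal cost and the optimal cost under full observation. The diffusion may be nonlinear and of any dimension. It is uniformly elliptic, has bounded regular data, and is controlled through its drift.

For any compact control set, if the optimal action is unique almost everywhere, the gap is $c^{2/(4+p)}$ times the expected integral of the value of a Riccati scheduling problem, up to smaller terms. For finite control sets with a regular switching surface this coefficient vanishes. The gap is then asymptotic to $c^{2/(3+p)}$ times a surface integral, while designs fixed in advance still lose order $c^{2/(4+p)}$. Both coefficients come from linear Gaussian problems, so non-Gaussian beliefs bring no gain at leading order. For the price $c/\beta$ the exponents are $2/5$ and $1/2$, and with isotropic diffusion the Riccati problem has an optimal schedule with Kalman gain $\sqrt3-1$.
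\end{abstract}

\keywords{Stochastic optimal control, costly observations, optimal experimental design, Kalman filter, small cost asymptotics}
\subjclass[2020]{93E20, 93E11, 49L20, 62L05}
\maketitle

\section{Introduction}

This work concerns \emph{stochastic optimal control} (SOC) when information about the state has to be bought. Bayer, Djehiche, Rezvanova and Tempone \cite{BDRT} formulated such a problem, with the following features:
\begin{itemize}
\item a diffusion is steered in continuous time;
\item it is seen only through finitely many noisy measurements;
\item the controller selects the noise level $\beta$ of each measurement, at a price which in their examples is proportional to $1/\beta$.
\end{itemize}
They characterize the value by Hamilton--Jacobi--Bellman (HJB) equations on the space of beliefs, that is, of conditional laws of the state. They suggest optimizing the measurement times as well. For nonlinear models they propose to replace the belief by a Gaussian one, without an error estimate.

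Three questions follow. How much is lost in comparison with full observation? When, and how accurately, should one measure? Can a controller who uses the exact belief do substantially better than one who uses Gaussian approximations? We answer these questions to leading order when measurements are cheap.

\subsection*{Literature review}

For linear dynamics and quadratic costs, the choice of measurements separates from the control and becomes a deterministic problem for the Riccati equation \cite{Ku,MPD}. Recent work on linear models includes \cite{DS,HZ,KMZ}. Beyond that setting, problems with observation costs have been characterized by quasi-variational inequalities \cite{AF,RT}, by the HJB equations of \cite{BDRT}, and by a maximum principle on beliefs \cite{BBST}. In economics, a square root law for exact observations at a flat fee is obtained by perturbation in \cite{Re}.

For a prescribed observation scheme, the extended Kalman filter is known to be efficient in small noise regimes \cite{Pi}. A limit of infinitely precise observations is studied in \cite{BJ}, within a statistical linearization. The loss caused by piecewise constant policies is bounded in \cite{JPR}.

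The passage from a small friction to a local ergodic problem is familiar from transaction costs and tracking \cite{ST,CRT}, and fractional power laws for small switching costs appear in \cite{Di}. We borrow this viewpoint. In those works the state is observed and acting is costly. Here the information itself is controlled, and a lower bound must cover every adaptive sequence of experiments on a nonlinear system. We know of no earlier result that gives the leading coefficient in this setting, or the change of exponent described below.

\subsection*{Our contribution}

We consider uniformly elliptic diffusions with bounded regular data and controlled drift. The whole state is measured with Gaussian noise, at the price $c\beta^{-p}$, $0<p\le2$. Let $V_c$ be the optimal cost, and let $V$ and $X^*$ be the value and the optimal state under full observation.
\begin{enumerate}
\item For any compact control set, if the optimal action is unique almost everywhere, then
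\[
V_c=V+c^{2/(4+p)}\,\E\int_0^T\Lambda\bigl(a(X^*_t),M(t,X^*_t)\bigr)\dd t+o(c^{2/(4+p)}).
\]
Here $a$ is the diffusion matrix, $M$ is computed from the classical HJB equation on $\R^d$, and $\Lambda$ is the value of a deterministic Riccati problem (Theorem~\ref{thm:bulk}). We assume no convexity, no continuity of the optimal feedback, and no regularity of the value function on beliefs.
\item For finitely many actions this coefficient is zero. If the switching set is a regular surface up to a negligible part, then $c^{-2/(3+p)}(V_c-V)$ converges to an integral over that surface (Theorem~\ref{thm:surface}).
\item In the second case, if the surface is not empty, the best design fixed in advance loses order $c^{2/(4+p)}$. Adapting the design to the data therefore improves the exponent (Theorem~\ref{thm:det}).
\end{enumerate}
Both coefficients are built from values of linear Gaussian problems, in which the belief is described by its mean and covariance. In this sense the reduction to Gaussian beliefs is exact to leading order.

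\subsection*{Outline of this work}

Section~\ref{sec:example} explains the two exponents. Section~\ref{sec:theory} states the results and reduces the problem to short time blocks. Sections~\ref{sec:bulk} and~\ref{sec:surface} treat compact and finite control sets. Section~\ref{sec:iso} solves the Riccati problem for isotropic diffusion. The appendices contain the parabolic estimates.

\section{A motivating example}\label{sec:example}

The discussion in this section is heuristic. Take the price $c/\beta$ and the scalar model
\[
\dd X_t=(b_0(X_t)+\alpha_t)\dd t+\sigma\,\dd W_t,
\]
with running cost $\ell_0(X_t)+C_0\alpha_t^2$. To know the state within $\eps$, one measures with noise $\eps$ every $\eps^2$ units of time. This costs $c\eps^{-3}$ per unit time. The control is then wrong by order $\eps$, which costs $\eps^2$. The two terms balance at $\eps^2=c^{2/5}$.

Now let there be two actions, say to treat a patient or not, with treatment optimal when $X_t>0$. A wrong action costs about $|X_t|$ per unit time. It is taken mainly when $|X_t|\lesssim\eps$, so the loss is again $\eps^2$. At distance $x\gg\eps$ from the threshold, however, an accuracy of about $x$ suffices. The measurements then cost only $c\int_\eps^\infty x^{-3}\dd x\approx c\eps^{-2}$, and the balance gives $\eps^2=c^{1/2}$. This saving requires a design that reacts to the data.

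\section{General theory}\label{sec:theory}

We write $Q=[0,T]\times\R^d$, $w(x)=\exp(-\sqrt{1+|x|^2})$, and $|E|_w=\int_Ew(x)\,\dd t\,\dd x$ for $E\subset Q$. The Euclidean $h$-neighborhood of $E$ in $Q$ is $E^{(h)}$. The density of $\N(0,tI)$ is $G_t$, the closed ball of radius $R$ about $0$ is $B_R$, and $M[y]=y^\top My$. The symbol $D$ denotes derivatives in $x$. Constants $C$ depend only on the data and on $p$, unless a further dependence is indicated.

\subsection{Formulation of the problem}

The state and the measurements are
\begin{equation}\label{eq:model}
\dd X_t=b(X_t,\alpha_t)\dd t+\sigma(X_t)\dd W_t,\qquad Y_i=X_{\tau_i}+\beta_iZ_i.
\end{equation}
Here $X_0\sim\mu_0$, the $d$-dimensional Brownian motion $W$, and the variables $Z_i\sim\N(0,I)$ are independent.

\begin{assumption}[Data]\label{ass:data}
The control set $A$ is a compact metric space. The functions $\sigma$ and $g$ are smooth and bounded, with bounded derivatives, and $a\coloneqq\sigma\sigma^\top\ge\eta^2I$ for some $\eta\in(0,1]$. The functions $b,\ell$ and their first two derivatives in $x$ are bounded and continuous on $\R^d\times A$. The law $\mu_0$ has a density bounded by $Cw$. Finally, $0<p\le2$.
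\end{assumption}

This assumption is in force throughout.

\begin{definition}[Strategies]
A strategy consists of an integer $n$, times $0=\tau_0\le\tau_1\le\dots\le\tau_n\le\tau_{n+1}=\infty$, noise levels $\beta_i>0$, and an $A$-valued control. The pair $(\tau_i,\beta_i)$ is a Borel function of $Y_1,\dots,Y_{i-1}$. On $[\tau_i,\tau_{i+1})$ the control $\alpha_t$ is a Borel function of $(t,Y_1,\dots,Y_i)$. Measurements with $\tau_i>T$ are not taken and are omitted from all sums. The cost is
\[
J_c=\E\Bigl[\int_0^T\ell(X_t,\alpha_t)\dd t+g(X_T)+c\sum_i\beta_i^{-p}\Bigr].
\]
Its infimum is $V_c$. The infimum over strategies with deterministic $(\tau_i,\beta_i)$ is $V_c^{\mathrm{det}}$.
\end{definition}

Independent randomization does not lower these values, because the random input can be fixed at a favorable value. Let $\F_t$ be generated by $X_0$, by $W$ up to time $t$, and by the measurements taken at times $\le t$. Conditionally on $\F_t$, the remainder of a strategy is a strategy started from the known point $X_t$.

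The HJB equation under full observation is
\begin{equation}\label{eq:hjb}
\partial_tv+\tfrac12\tr(aD^2v)+F_*=0,\qquad v(T,\cdot)=g,
\end{equation}
where $F(t,x,\alpha)=b(x,\alpha)\cdot Dv(t,x)+\ell(x,\alpha)$ and $F_*=\min_{\alpha\in A}F$. The next lemma is proved in Appendix~\ref{app:reg}.

\begin{lemma}[Regularity]\label{lem:reg}
Equation \eqref{eq:hjb} has a bounded classical solution. The gradient $Dv$ is bounded and Lipschitz on $Q$, the Hessian $D^2v$ is bounded and H\"older continuous, and $\int_Q|D^3v|\,w<\infty$. For almost every $(t,x)$, both $Dv(t,\cdot)$ and $F_*(t,\cdot)$ have second order Taylor expansions at $x$.
\end{lemma}

Put $V=\int v(0,\cdot)\,\dd\mu_0$ and $r=F-F_*\ge0$. The function $r$ is bounded and Lipschitz in $(t,x)$, uniformly in $\alpha$. By It\^o's formula, every strategy satisfies
\begin{equation}\label{eq:regret}
J_c-V=\E\int_0^Tr(t,X_t,\alpha_t)\dd t+c\,\E\sum_i\beta_i^{-p}.
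\end{equation}
We call the first term on the right the \emph{regret}. Let $\alpha^*(t,x)$ be a Borel minimizer of $F(t,x,\cdot)$. Let $X^*$ be the weak solution of the state equation with this feedback, and $\rho^*_t$ the density of $X^*_t$. The cost of this feedback is $V$, the value under full observation. Let $S\subset Q$ be the set where the minimizer is not unique.

\begin{assumption}[Uniqueness almost everywhere]\label{ass:unique}
The set $S$ is Lebesgue null.
\end{assumption}

Call $(t,x)\notin S$ \emph{good} if $0<t<T$ and the expansions of Lemma~\ref{lem:reg} hold. At a good point there is a symmetric matrix $M=M(t,x)\ge0$ such that
\begin{equation}\label{eq:M}
r\bigl(t,x+y,\alpha^*(t,x)\bigr)=M[y]+o(|y|^2).
\end{equation}

\begin{example}\label{ex:quad}
Let $b=b_0(x)+\alpha$ and $\ell=\ell_0(x)+C_0|\alpha|^2$, with $C_0>0$ and $A$ a ball. Then $S$ is empty, and $M=(D^2v)^2/(4C_0)$ wherever $\alpha^*$ is interior to $A$.
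\end{example}

If $A$ is finite, then $S$ is closed and $M=0$ at all good points. In this case let $\Sr$ be the set of $(t,x)\in S$ with $0<t<T$ at which exactly two actions $\alpha_+,\alpha_-$ are optimal and
\[
D\psi(t,x)\ne0,\qquad\text{where }\psi=F(\cdot,\alpha_+)-F(\cdot,\alpha_-).
\]
Its time slices $\Sr_t$ are $C^1$ hypersurfaces.

\begin{assumption}[Regular switching set]\label{ass:switch}
The set $A$ is finite, and
\[
\inf_{S'\subset\Sr\text{ compact}}\ \limsup_{h\to0}\frac{|(S\setminus S')^{(h)}|_w}{h}=0 .
\]
\end{assumption}

A compact subset of $\Sr$ is covered by finitely many Lipschitz graphs. Assumption~\ref{ass:switch} therefore gives
\begin{equation}\label{eq:mink}
|S^{(h)}|_w\le Ch\qquad\text{for all }h>0,
\end{equation}
and in particular it implies Assumption~\ref{ass:unique}.

\begin{example}\label{ex:two}
Suppose there are two actions and $\inf_Q(|\psi|+|D\psi|)>0$. In each ball of a fixed small radius, $S$ then lies in a Lipschitz graph with a uniform constant. Taking $S'=S\cap([\delta,T-\delta]\times B_{1/\delta})$ verifies Assumption~\ref{ass:switch}. The general form of the assumption also allows triple junctions and isolated critical points of $\psi$.
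\end{example}

\subsection{The Gaussian cell problems}

Fix a matrix $\sigma_0$ with $a=\sigma_0\sigma_0^\top\ge\eta^2I$. The \emph{cell model} on $[0,L]$ is
\[
\xi^0_s=\zeta+\sigma_0W_s,\qquad \zeta\sim\N(0,\Sigma),\qquad Y_i=\xi^0_{\tau_i}+\beta_iZ_i .
\]
Strategies are defined as before, with a decision $e_s$ in place of the control. The cost is $\E[\int_0^Lf(\xi^0_s,e_s)\dd s+\sum_i\beta_i^{-p}]$. We use two losses:
\begin{itemize}
\item the \emph{estimation loss} $f(y,m)=M[y-m]$, with decisions $m\in\R^d$ and value $\Lambda_L(\Sigma)$;
\item the \emph{sign loss} $f(y,\pm)=(u+q\cdot y)^\pm$, where $u\in\R$ and $q\in\R^d\setminus\{0\}$, with value $\Psi_L(u,\Sigma)$.
\end{itemize}
Define
\begin{equation}\label{eq:cell}
\Lambda(a,M)=\lim_{L\to\infty}\frac{\Lambda_L(0)}{L},\qquad
\K(a,q)=\lim_{L\to\infty}\frac1{L|q|}\int_\R\Psi_L(u,0)\,\dd u .
\end{equation}

\begin{lemma}[Cell problems]\label{lem:cell}\leavevmode
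\begin{enumerate}[label=(\alph*)]
\item The limits in \eqref{eq:cell} exist in $[0,\infty]$ and equal the suprema over $L$.
\item $\Lambda_L(\Sigma)$ is the infimum of $\int_0^L\tr(M\Sigma_s)\dd s+\sum_i\beta_i^{-p}$ over deterministic schedules $(\tau_i,\beta_i)$. Here $\Sigma_s$ starts from $\Sigma$, satisfies $\dot\Sigma_s=a$ between measurements, and is replaced by $(I+\beta_i^{-2}\Sigma_s)^{-1}\Sigma_s$ at the $i$th measurement.
\item $\Lambda_L(\eta^2I)\le(L+1)\Lambda(a,M)$ and $\int\Psi_L(u,\eta^2I)\,\dd u\le(L+1)|q|\,\K(a,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Conditioning on $\F_L$ gives $\Lambda_{L+L'}(0)\ge\Lambda_L(0)+\Lambda_{L'}(0)$ and
\[
\Psi_{L+L'}(u,0)\ge\Psi_L(u,0)+\E\,\Psi_{L'}(u+q\cdot\sigma_0W_L,0).
\]
Integrate the second inequality in $u$ and apply Fekete's lemma.

(b) This is the separation argument of \cite{MPD}. Since $(\tau_i,\beta_i)$ depends only on earlier data, the belief is Gaussian, and its covariance is $\Sigma_s$ computed along the realized schedule. The conditional expected loss is at least $\tr(M\Sigma_s)$, with equality for the Kalman mean. Every realized schedule costs at least the deterministic infimum.

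(c) Consider a strategy on $[0,L+1]$ with $\zeta=0$. For $s\le1$ we have $\xi^0_s=s\xi^0_1+\Gamma_s$, where the bridge $\Gamma$ is independent of $(\xi^0_s)_{s\ge1}$. A measurement at a time $\tau\in(0,1]$ equals
\[
\tau\bigl(\xi^0_1+(\beta/\tau)Z\bigr)+\Gamma_\tau .
\]
A controller who starts at time $1$ can simulate $\Gamma$ and reproduce this measurement by measuring $\xi^0_1$ with noise $\beta/\tau\ge\beta$, which is no more expensive. Measurements at time $0$ are pure noise and can be simulated. Reproducing the measurements in order, and then following the given strategy, we obtain
\[
\Lambda_L(a)\le\Lambda_{L+1}(0),\qquad \Psi_L(u,a)\le\Psi_{L+1}(u,0).
\]
Next write $\zeta\sim\N(0,a)$ as the sum of $\zeta'\sim\N(0,a-\eta^2I)$ and an independent $\N(0,\eta^2I)$ variable. Conditioning on $\zeta'$ gives $\Lambda_L(a)\ge\Lambda_L(\eta^2I)$ and $\Psi_L(u,a)\ge\E\,\Psi_L(u+q\cdot\zeta',\eta^2I)$. Integrate in $u$ and use (a).
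\end{proof}

\subsection{Main results}

\begin{theorem}[Compact control sets]\label{thm:bulk}
Under Assumptions~\ref{ass:data} and~\ref{ass:unique},
\begin{equation}\label{eq:bulk}
\lim_{c\to0}\frac{V_c-V}{c^{2/(4+p)}}=\E\int_0^T\Lambda\bigl(a(X^*_t),M(t,X^*_t)\bigr)\dd t<\infty .
\end{equation}
The limit is attained by strategies that evaluate $\alpha^*$ either at the mean of a Kalman filter with frozen coefficients or at the latest measurement.
\end{theorem}

\begin{theorem}[Finite control sets]\label{thm:surface}
Under Assumptions~\ref{ass:data} and~\ref{ass:switch},
\begin{equation}\label{eq:surface}
\lim_{c\to0}\frac{V_c-V}{c^{2/(3+p)}}=\int_0^T\!\!\int_{\Sr_t}\K\bigl(a(x),D\psi(t,x)\bigr)\rho^*_t(x)\,\mathcal H^{d-1}(\dd x)\,\dd t<\infty .
\end{equation}
The limit is positive if $\Sr\neq\emptyset$.
\end{theorem}

\begin{theorem}[Designs fixed in advance]\label{thm:det}
Under Assumptions~\ref{ass:data} and~\ref{ass:switch}, if $\Sr\ne\emptyset$, then for small $c$
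\[
C^{-1}c^{2/(4+p)}\le V_c^{\mathrm{det}}-V\le Cc^{2/(4+p)} .
\]
\end{theorem}

\begin{remark}[Scope]
A sensor $Y_i=H(X_{\tau_i})+\beta_iZ_i$ is covered if $H$ is a diffeomorphism and $H,H^{-1}$ have bounded derivatives of all positive orders: take $H(X)$ as the state. Sensors of lower rank and controlled diffusion coefficients are not covered. For $p>2$ the problem degenerates. Indeed, $n$ simultaneous measurements with noise $\beta\sqrt n$ replace one with noise $\beta$, at a total price that tends to zero as $n\to\infty$.
\end{remark}

\subsection{Estimates on the regret}

The following lemma is proved in Appendix~\ref{app:dens}.

\begin{lemma}[Densities]\label{lem:dens}
For every strategy and $s<t$, the law of $X_t$ given $\F_s$ has a density at most $CG_{C(t-s)}(\cdot-X_s)$. The density $\rho_t$ of $X_t$ is at most $Cw$. The function $\rho^*$ is at most $Cw$, and it is continuous and positive for $t>0$. Under Assumption~\ref{ass:unique}, $\sup_{t}\|\rho_t-\rho_t^*\|_\infty\to0$ along any sequence of strategies whose regret tends to zero.
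\end{lemma}

Suppose that, on some event determined by earlier data, a measurement $Y$ with noise $h\le1$ is taken at a deterministic time $s'$. Let $0\le s-s'\le L'h^2$. Since $w(x')\le w(x)e^{|x-x'|}$, Lemma~\ref{lem:dens} shows that on this event $(X_s,Y-X_s)$ has a density at most
\begin{equation}\label{eq:joint}
C\int w(x')\,G_{h^2}(x+y-x')\,G_{C(s-s')}(x-x')\,\dd x'\le C_{L'}\,w(x)\,G_{C_{L'}h^2}(y).
\end{equation}

By \emph{$h$-sampling} on a time interval we mean the following routine. Measure with noise $h$ at the start and then every $h^2$ units of time. At time $s$ use the control $\alpha^*(s,Y)$, where $Y$ is the latest measurement. The next lemma holds however discontinuous $\alpha^*$ may be.

\begin{lemma}[Quadratic regret]\label{lem:quad}
For all $y\in\R^d$,
\begin{equation}\label{eq:quad}
\int_Qr\bigl(t,x,\alpha^*(t,x+y)\bigr)w(x)\,\dd t\,\dd x\le C|y|^2 .
\end{equation}
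If a strategy uses $h$-sampling, $h\le 1$, on some intervals of a deterministic partition of $[0,T]$, selected according to earlier data, then these intervals contribute at most $Ch^2$ to its regret.
\end{lemma}

\begin{proof}
Since $r$ is bounded, we may assume $|y|\le1$. Write $\delta\phi(x)=\phi(x)-2\phi(x+y)+\phi(x+2y)$. For $\alpha=\alpha^*(t,x+y)$, the nonnegative function $r(t,\cdot,\alpha)$ vanishes at $x+y$. Hence
\[
r(t,x,\alpha)\le\delta F(t,x,\alpha)-\delta F_*(t,x)\le C|y|^2+C|\delta Dv(t,x)|-\delta F_*(t,x).
\]
The right side does not involve $\alpha$. By Lemma~\ref{lem:reg}, $\int_Q|\delta Dv|\,w\le C|y|^2$. In $\int_Q(\delta F_*)\,w$ we move the second difference onto $w$ and use that $F_*$ is bounded. This proves \eqref{eq:quad}. The last claim follows by integrating \eqref{eq:quad} against the Gaussian factor in \eqref{eq:joint}, with $L'=1$.
\end{proof}

Using $h$-sampling on all of $[0,T]$ with $h^{4+p}=c$, we find
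\begin{equation}\label{eq:crude}
0\le V_c-V\le V_c^{\mathrm{det}}-V\le Cc^{2/(4+p)},\qquad c\le1 .
\end{equation}

\subsection{Reduction to short blocks}

Fix $(t,x)$ and $\eps,L>0$. In the variable $\xi_s=(X_{t+\eps^2s}-x)/\eps$, the problem on $[t,t+L\eps^2]$ becomes the \emph{block model}
\[
\dd\xi_s=\eps\,b(x+\eps\xi_s,\alpha_s)\dd s+\sigma(x+\eps\xi_s)\dd W_s,\qquad \xi_0=\zeta,\qquad Y_i=\xi_{\tau_i}+\beta_iZ_i .
\]
Noise $\beta_i$ in the block corresponds to noise $\eps\beta_i$ in \eqref{eq:model}. For $k\in\{1,2\}$, the \emph{block cost} is
\[
\E\Bigl[\int_0^Lf_\eps(s,\xi_s,\alpha_s)\dd s+\sum_i\beta_i^{-p}\Bigr],\qquad
f_\eps(s,y,\alpha)=\eps^{-k}r(t+\eps^2s,x+\eps y,\alpha).
\]
If $c=\eps^{2+k+p}$, the block contributes $\eps^{2+k}$ times its block cost to \eqref{eq:regret}.

A strategy \emph{has budget $B$} if $\sum_i\beta_i^{-p}\le B$ for all data. To \emph{stop} a strategy at $B$ means to cancel the first measurement that would raise this sum above $B$, and all later ones. The next lemma is a comparison of experiments in the spirit of Le Cam. Its bound does not depend on the number of measurements.

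\begin{lemma}[Comparison]\label{lem:comp}
Run a strategy with budget $B$ in the block model and in the cell model, from the same deterministic $\zeta$. Let $0\le\eps\le1$ and $\Delta=\eps(1+|\zeta|)+|\sigma(x)-\sigma_0|$. Then
\[
\bigl\|\sup_{s\le L}|\xi_s-\xi^0_s|\bigr\|_{L^4}\le C_L\Delta,
\]
and the two laws of $(W,Y_1,\dots,Y_n)$ are within $C_LB^{1/p}\Delta$ in total variation.
\end{lemma}

\begin{proof}
The first bound follows from the Burkholder inequality, because $b$ is bounded and $\sigma$ is bounded and Lipschitz. Given $W$ and the earlier data, $Y_i$ is Gaussian with covariance $\beta_i^2I$ in both models. Its mean is $\xi_{\tau_i}$ in the block and $\xi^0_{\tau_i}$ in the cell. By the chain rule, the relative entropy of the block law with respect to the cell law is
\[
\tfrac12\,\E\sum_i\beta_i^{-2}|\xi_{\tau_i}-\xi^0_{\tau_i}|^2,
\]
with the expectation taken in the block model. Since $p\le2$, we have $\sum_i\beta_i^{-2}\le B^{2/p}$. Pinsker's inequality concludes the proof.
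\end{proof}

Let $\Phi^\eps_L(t,x)$ be the infimum of the block cost when $\zeta=0$. By stopping, it suffices to take strategies with finite budgets. Their costs are continuous in $(t,x)$ by the argument just given, so $\Phi^\eps_L$ is upper semicontinuous.

Condition the cost incurred in the window $(t,t+L\eps^2]$ on $\F_t$, and integrate over $t$. Each instant belongs to the window for a set of $t$ of length at most $L\eps^2$. Hence every strategy satisfies
\begin{equation}\label{eq:window}
J_c-V\ge\frac{\eps^k}{L}\int_0^{T-L\eps^2}\!\!\int_{\R^d}\Phi^\eps_L(t,x)\,\rho_t(x)\,\dd x\,\dd t,\qquad c=\eps^{2+k+p}.
\end{equation}

\begin{lemma}[Lower bound on a block]\label{lem:lower}
Consider blocks based at $(t,x_\eps)$, with $x_\eps\to x$ as $\eps\to0$. Let $f$ be an estimation loss or a sign loss. Suppose that for every $R$ and all small $\eps$ there is a Borel map $e$ from $A$ to the decisions, with values in $B_R$ in the estimation case, such that
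\[
f_\eps(s,y,\alpha)\ge f(y,e(\alpha))-1/R\qquad\text{on }[0,L]\times B_R\times A .
\]
Then $\liminf_{\eps\to0}\Phi^\eps_L(t,x_\eps)$ is at least the cell value for $f$, with $\sigma_0=\sigma(x)$ and $\Sigma=0$.
\end{lemma}

\begin{proof}
It suffices to consider a sequence of block strategies with costs at most some $C_1$. In this proof constants may depend on $C_1$, $L$ and $f$. Fix $R\ge1$ and stop the strategies at $R$. Let $\vartheta$ be the time of the first cancelled measurement, or $L$ if there is none. A cancellation has probability at most $C_1/R$.

Let $0\le\chi\le1$ be Lipschitz, equal to $1$ on $B_{R/2}$ and to $0$ outside $B_R$. The original block cost is at least
\[
\E\Bigl[\int_0^\vartheta\chi(\xi_s)f(\xi_s,e(\alpha_s))\dd s+\sum_i\beta_i^{-p}\Bigr]-\frac LR,
\]
computed for the stopped strategy. The function $\chi f$ is bounded and Lipschitz in $y$, uniformly over the decisions used. By Lemma~\ref{lem:comp}, we may replace $\xi$ by $\xi^0$, and then the block law by the cell law, with errors $o(1)$. The probability of a cancellation also changes by $o(1)$.

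In the cell model, use the decision $e(\alpha_s)$ before $\vartheta$ and the fixed decision $0$, respectively $+$, afterwards. By the Cauchy--Schwarz inequality, the period after $\vartheta$ costs at most $CR^{-1/2}+o(1)$. Removing $\chi$ costs at most $C\,\E\int_0^L|\xi^0_s|^2\mathbf 1_{\{|\xi_s^0|>R/2\}}\dd s$. Let $\eps\to0$ and then $R\to\infty$.
\end{proof}

\section{Optimal design for compact control sets}\label{sec:bulk}

In this section $k=2$ and $c=\eps^{4+p}$. We first show that, at a good point, choosing a control amounts to estimating the state.

\begin{lemma}[Local form of the regret]\label{lem:good}
Let $(t,x)$ be good and $M=M(t,x)$.
\begin{enumerate}[label=(\alph*)]
\item The hypothesis of Lemma~\ref{lem:lower} holds with $x_\eps=x$ and the estimation loss.
\item $f_\eps(s,y,\alpha^*(t,x+\eps m))\to M[y-m]$, locally uniformly in $(s,y,m)$.
\item $f_\eps(s,y,\alpha^*(t,x+\eps m))\le N(t,x)(s+|y|^2+|m|^2)$, where $N$ is a Borel function, finite at good points.
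\end{enumerate}
Moreover, $\int_Q|M|\,w<\infty$ under Assumption~\ref{ass:unique}.
\end{lemma}

\begin{proof}
Put $\alpha_0=\alpha^*(t,x)$. Let $\eps_n\to0$ and $\alpha_n\in A$, and write $f_n=f_{\eps_n}(\cdot,\cdot,\alpha_n)$. We claim that along a subsequence, locally uniformly,
\begin{equation}\label{eq:alt}
\text{either }f_n\to\infty,\quad\text{or }f_n\to M[y-m']+\kappa\ \text{ for some }m'\in\R^d,\ \kappa\ge0 .
\end{equation}
We may assume that $\alpha_n$ converges. If the limit is not $\alpha_0$, the first case holds, because the minimizer is unique. So let $\alpha_n\to\alpha_0$.

First we remove the dependence on $s$. Put $t'=t+\eps_n^2s$, $x'=x+\eps_ny$, and $\pi=Dv(t',x')-Dv(t,x')=O(\eps_n^2)$. The difference $F_*(t',x')-F_*(t,x')$ lies between $b(x',\alpha^*(t',x'))\cdot\pi$ and $b(x',\alpha^*(t,x'))\cdot\pi$. Both minimizers tend to $\alpha_0$. The corresponding difference of $F(\cdot,\alpha_n)$ is $b(x',\alpha_n)\cdot\pi$. Therefore $f_n(s,y)=f_n(0,y)+o(1)$.

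Next, $F(t,\cdot,\alpha)$ has a second order expansion at $x$, with coefficients continuous in $\alpha$ and remainder uniform in $\alpha$. Together with the expansion of $F_*$, this gives
\[
f_n(s,y)=M[y]+l_n(y)+o(1)
\]
locally uniformly, with $l_n$ affine. Since $f_n\ge0$, the $l_n$ are bounded below on each ball. If $l_n(0)\to\infty$, then $l_n(y)=\frac12l_n(0)+\frac12l_n(2y)\to\infty$ locally uniformly. Otherwise a subsequence of $l_n$ converges. The limit of $f_n$ is then a nonnegative polynomial with quadratic part $M[y]$. This proves \eqref{eq:alt}.

(a) Replacing $m'$ by a nearest point of $B_R$ for the seminorm $M[\cdot]^{1/2}$ does not increase $M[y-m']$ for $y\in B_R$. Arguing by contradiction with \eqref{eq:alt}, we see that for small $\eps$ every $\alpha$ admits an $m\in B_R$ with $f_\eps\ge M[y-m]-1/(2R)$ on $[0,L]\times B_R$. Let $e(\alpha)$ be the first point of a fine finite net of $B_R$ for which this holds with $1/R$ in place of $1/(2R)$.

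(b) If $\alpha_n=\alpha^*(t,x+\eps_nm_n)$ and $m_n\to m$, then $f_n(0,m_n)=0$. The only possible limit in \eqref{eq:alt} is thus $M[y-m]$.

(c) At a good point, $r(t,x+z,\alpha)$ differs from an affine function of $z$ by at most a constant times $|z|^2$, for all $z$ and $\alpha$. Hence
\[
\sup_{\alpha,y,m}\frac{|r(t,x+y,\alpha)-2r(t,x+m,\alpha)+r(t,x+2m-y,\alpha)|}{|y|^2+|m|^2}
\]
is finite there. It is lower semicontinuous in $(t,x)$. For $\alpha=\alpha^*(t,x+m)$ the numerator dominates $r(t,x+y,\alpha)$. We obtain $N$ by adding the Lipschitz constant of $r$ in time.

The last claim follows from (b) with $s=0$ and $y=0$, from \eqref{eq:quad}, and from Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Measuring with unit noise at integer times shows that $\Lambda(a,M)\le C(1+|M|)$. So the right side of \eqref{eq:bulk}, which equals $\int_Q\Lambda\rho^*$, is finite.

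\emph{Lower bound.} Take strategies with $J_c\le V_c+\eps^3$. Their regret tends to zero by \eqref{eq:crude}, so $\rho\to\rho^*$. By \eqref{eq:window}, Lemmas~\ref{lem:lower} and~\ref{lem:good}(a), and Fatou's lemma,
\[
\liminf_{\eps\to0}\eps^{-2}(V_c-V)\ge\int_QL^{-1}\Lambda_L(0)\,\rho^* .
\]
Here and below the cell parameters are $a(x)$ and $M(t,x)$. Let $L\to\infty$ and use Fatou's lemma again.

\emph{The strategy.} Fix $L\ge1$, an integer $n$, and $\theta\in(0,1)$. Fix also a compact set $E$ of good points on which $N$ is bounded. We can make $|Q\setminus E|_w$ arbitrarily small. Enumerate the deterministic schedules on $[0,L]$ with rational entries. Let $\Lambda^{n}_L(t,x)$ be the least Riccati cost, started from $\eta^2I$, among the first $n$ of them. By Lemma~\ref{lem:cell}(b), $\Lambda^n_L\downarrow\Lambda_L(\eta^2I)$. Also $\Lambda^1_L\le C_L(1+|M|)$.

Cut $[0,T]$ at the times $t_j=t_0+jL\eps^2$, with $t_0$ uniformly distributed on $[0,L\eps^2)$. Use $\theta\eps$-sampling on the two incomplete intervals at the ends. At the start $t_j$ of a complete block, take a measurement $\hat x$ with noise $\eta\eps$, and proceed as follows.
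\begin{itemize}
\item If $(t_j,\hat x)\notin E$, use $\theta\eps$-sampling on the block.
\item If $(t_j,\hat x)\in E$, pass to the block model based at $(t_j,\hat x)$. Follow the first schedule attaining $\Lambda^n_L(t_j,\hat x)$. Compute $m_s$ from the data by the Kalman filter of the cell model with $\sigma_0=\sigma(\hat x)$ and prior $\N(0,\eta^2I)$. Use the control $\alpha^*(t_j,\hat x+\eps m_s)$.
\end{itemize}

\emph{Auxiliary costs.} The measurements $\hat x$ cost at most $T\eta^{-p}\eps^2/L$. By Lemma~\ref{lem:quad}, sampling causes a regret of at most $C\theta^2\eps^2$. The density of $\hat x$ is at most $Cw$. After averaging over $t_0$, the expected number of sampled intervals is therefore at most $2+C|Q\setminus E|_w/(L\eps^2)$. The measurements in each of them cost at most $2L\theta^{-2-p}\eps^4$.

\emph{Main cost.} For $(t,x)\in E$, let $\phi_\eps(t,x,\zeta)$ be the block cost of the second routine when $\xi_0=\zeta$. The mean $m_s$ is linear in the data, with bounded coefficients. Lemma~\ref{lem:good}(c) thus gives $\phi_\eps\le C'(1+|\zeta|^2)$, where $C'$ depends on $E,n,L$. By the moment bound of Lemma~\ref{lem:comp} and by Lemma~\ref{lem:good}(b),(c),
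\[
\int\phi_\eps(t,x,\zeta)\,G_{\eta^2}(\zeta)\,\dd\zeta\to\Lambda^n_L(t,x).
\]
Given $t_0$, these blocks contribute
\[
\eps^4\sum_j\iint\mathbf 1_E(t_j,x)\,\phi_\eps(t_j,x,\zeta)\,\rho_{t_j}(x+\eps\zeta)\,G_{\eta^2}(\zeta)\,\dd\zeta\,\dd x
\]
to \eqref{eq:regret}. In particular the total regret is $O(\eps^2)$, uniformly in $t_0$. By Lemma~\ref{lem:dens}, we may replace $\rho_{t_j}(x+\eps\zeta)$ by $\rho^*_{t_j}(x)$ with an error $o(\eps^2)$. We then average over $t_0$ and use dominated convergence. This yields
\[
\limsup_{\eps\to0}\frac{V_c-V}{\eps^2}\le\frac1L\int_Q\Lambda^n_L\,\rho^*+\frac CL+C\theta^2+C\theta^{-2-p}|Q\setminus E|_w .
\]
Let $|Q\setminus E|_w\to0$, then $\theta\to0$, then $n\to\infty$. By Lemma~\ref{lem:cell}(c), the resulting bound is at most $(1+1/L)\int_Q\Lambda\rho^*+C/L$. Now let $L\to\infty$. A diagonal choice of the parameters, with a favorable value of $t_0$, gives the last statement of the theorem.
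\end{proof}

\section{Optimal design for finite control sets}\label{sec:surface}

In this section $k=1$ and Assumption~\ref{ass:switch} holds. Near a point of $\Sr$ we have $r(\cdot,\alpha_\pm)=\psi^\pm$, and $r$ is bounded away from zero for the other actions. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:lin}
\eps^{-1}\psi(t+\eps^2s,x+\eps y)=\eps^{-1}\psi(t,x)+D\psi(t,x)\cdot y+o(1),
\end{equation}
uniformly in $(t,x)$ and for bounded $(s,y)$. Let $\nu$ be the measure $|D\psi|^{-1}\rho^*_t\,\mathcal H^{d-1}(\dd x)\,\dd t$ on $\Sr$. In integrals against $\nu$, the cell parameters are $a(x)$ and $q=D\psi(t,x)$.

\begin{lemma}\label{lem:pos}
$\Psi_1(u,0)>0$ for every $u$.
\end{lemma}

\begin{proof}
Suppose first that the data are pure noise, $Y_i=\beta_iZ_i$. The decisions are then independent of $\xi^0$, so $\E\int_0^1(f\wedge1)\dd s\ge\kappa$ for some $\kappa>0$ independent of the strategy. For strategies with budget $B$, the entropy computation of Lemma~\ref{lem:comp} shows that the cell model is within $CB^{1/p}$ of this model in total variation. Fix $B$ so small that the same expectation in the cell model is at least $\kappa/2$.

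If strategies had costs tending to zero, stopping them at $B$ would change them on events of vanishing probability. Their truncated loss would still tend to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
Let $c=\eps^{3+p}$.

\emph{Lower bound.} Take strategies with $J_c\le V_c+\eps^3$, so that $\rho\to\rho^*$. Fix $t$. Suppose $x_\eps\to x\in\Sr_t$ and $\psi(t,x_\eps)=\eps u$. By \eqref{eq:lin} and Lemma~\ref{lem:lower},
\[
\liminf_{\eps\to0}\Phi^\eps_L(t,x_\eps)\ge\Psi_L(u,0).
\]
Take a partition of unity near $\Sr_t$ subordinate to charts in which $\psi(t,\cdot)$ is one of the coordinates, and substitute $\psi=\eps u$. Fatou's lemma, applied in these coordinates and then in $t$, gives
\begin{equation}\label{eq:fatou}
\liminf_{\eps\to0}\frac1\eps\int_0^{T-L\eps^2}\!\!\int\Phi^\eps_L\,\rho_t\,\dd x\,\dd t\ge\iint\Psi_L(u,0)\,\dd u\,\dd\nu .
\end{equation}
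Insert this in \eqref{eq:window} and let $L\to\infty$. This proves the lower bound in \eqref{eq:surface}. Positivity follows from Lemmas~\ref{lem:cell}(a) and~\ref{lem:pos}, since $\nu\neq0$ when $\Sr\ne\emptyset$.

\emph{A hierarchy of tests.} The upper bound requires few measurements far from $S$. Let $\Delta_S(t,x)$ be the distance to $S$. Fix $L$ with $\lambda\coloneqq L^{1/4}\ge\max(1,2\sqrt T)$, and put
\[
h_j=2^j\eps\sqrt L,\qquad R_j=(\lambda+j)h_j,\qquad 0\le j\le J,
\]
where $J$ is the first index with $h_J^2\ge T$. For small $\eps$ we have $h_j\le2\sqrt T$, so $h_j^2\le R_j$. The intervals of level $j$ are the nonempty sets $[ih_j^2,(i+1)h_j^2)\cap[0,T)$.

Starting with level $J$, treat an interval of level $j$ with left endpoint $t$ as follows. Take a \emph{test} measurement $Y$ with noise $h_j$.
\begin{itemize}
\item If $\Delta_S(t,Y)>2R_j$, hold the action $\alpha^*(t,Y)$ on the interval and measure no further in it.
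\item Otherwise an \emph{alarm} occurs. If $j>0$, treat the subintervals of level $j-1$ in turn. If $j=0$, take a measurement $\hat x$ with noise $\eta\eps$ and call the interval an \emph{active block}.
\end{itemize}

On the event that it is taken, a test measurement has density at most $Cw$. Moreover, $\Delta_S(t,y)\le2R_j$ implies $\Delta_S(t',y)\le3R_j$ throughout the interval. By \eqref{eq:mink}, the expected number of alarms of level $j$ is at most
\[
1+Ch_j^{-2}|S^{(3R_j)}|_w\le C(\lambda+j)/h_j .
\]
An alarm causes at most four tests, so the expected number of tests of level $j$ obeys a bound of the same form. The tests and the measurements $\hat x$ therefore cost at most
\[
Cc\sum_j(\lambda+j)h_j^{-1-p}+Cc\,\eps^{-p}\lambda/h_0\le C\eps^2L^{-1/4}.
\]

Suppose a test raises no alarm. The optimal action is then constant on the ball in $Q$ of radius $2R_j$ about $(t,Y)$. At a time $s$ in the interval, the held action thus has
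\[
r\le C|X_s-Y|\,\mathbf 1_{\{|X_s-Y|>R_j\}} .
\]
Given the history before the test, $X_s-Y$ has Gaussian tails at scale $h_j$. The regret of all these intervals is at most
\[
C\sum_j\frac{\lambda+j}{h_j}\,h_j^3\,e^{-(\lambda+j)^2/C}\le C\eps^2L^{-1/4}.
\]
These bounds hold whatever is done in the active blocks.

\emph{Strategy in the active blocks.} Consider the cell problem with sign loss and $\Sigma=\eta^2I$. By stopping, its value is the infimum over strategies with finite budgets. By Lemma~\ref{lem:comp} with $\eps=0$, the cost of each such strategy is continuous in $(u,q,\sigma_0)$. By the Lindel\"of property, a single countable family of them gives the infimum for all parameters. Let $\Psi^n_L(u)$ be the least cost among the first $n$. It is continuous in the parameters and decreases to $\Psi_L(u,\eta^2I)$.

Fix $n$, a number $R\ge2$, and a compact set $S'\subset\Sr$. Call a complete active block \emph{near} if $(t,\hat x)$ is within $R\eps$ of $S'$. For small $\eps$, the two actions $\alpha_\pm$ are then well defined, once they are labelled by a fixed ordering of $A$. In a near block, pass to the block model based at $(t,\hat x)$. Run the best of the first $n$ cell strategies for
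\[
u=\psi(t,\hat x)/\eps,\qquad q=D\psi(t,\hat x),\qquad \sigma_0=\sigma(\hat x),
\]
using the action $\alpha_\pm$ for the decision $\pm$. In every other active block, hold $\alpha^*(t,\hat x)$ and do not measure.

\emph{Blocks that are not near.} Put $U=|X_s-\hat x|+L\eps^2$. In such a block $r\le CU\mathbf 1_{\{U\ge\Delta_S(t,\hat x)\}}$. By \eqref{eq:joint}, a complete block contributes at most
\[
C_L\eps^3\int e^{-\Delta_S(t,x)/\eps}\,\mathbf 1_{\{(t,x)\notin S'^{(R\eps)}\}}\,w(x)\,\dd x,
\]
and an incomplete one at most $C_L\eps^3$. Once $L\eps^2\le\eps$, distances change by at most $\eps$ across a block. The sum over blocks is then at most
\[
C_L\eps\int_{Q\setminus S'^{((R-1)\eps)}}e^{-\Delta_S/\eps}\,w+C_L\eps^3 .
\]
Points of this domain with $\Delta_S<(R-1)\eps$ lie in $(S\setminus S')^{(R\eps)}$. For the other points we use \eqref{eq:mink}. We obtain the bound
\begin{equation}\label{eq:far}
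C_L\eps\,|(S\setminus S')^{(R\eps)}|_w+C_L\eps^2e^{-R/2}+C_L\eps^3 .
\end{equation}
The choice $S'=\emptyset$ already shows that $V_c-V=O(\eps^2)$. By the lower bound, the integral in \eqref{eq:surface} is finite.

\emph{Near blocks.} Let $\phi_\eps(t,x,\zeta)$ be the block cost of the near routine based at $(t,x)$, with $\xi_0=\zeta$. Here $|u|\le CR$ and $f_\eps(s,y,\alpha_\pm)\le C(R+|y|)$. Hence $\phi_\eps\le C'(1+|\zeta|)$, with $C'$ depending on $L,R,n$. By \eqref{eq:lin} and Lemma~\ref{lem:comp},
\[
\int\phi_\eps(t,x,\zeta)\,G_{\eta^2}(\zeta)\,\dd\zeta=\Psi^n_L\bigl(\psi(t,x)/\eps\bigr)+o(1),
\]
uniformly on $S'^{(R\eps)}$. Dropping the condition that the block is active, we bound the contribution of the near blocks by
\[
\eps^3\sum_{t\in L\eps^2\mathbb N}\iint\mathbf 1_{S'^{(R\eps)}}(t,x)\,\phi_\eps(t,x,\zeta)\,\rho_t(x+\eps\zeta)\,G_{\eta^2}(\zeta)\,\dd\zeta\,\dd x .
\]
This is $O(\eps^2)$. The total regret therefore tends to zero, and we may replace $\rho_t(x+\eps\zeta)$ by $\rho^*_t(x)$ with an error $o(\eps^2)$.

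Bound the indicator by $\chi\mathbf 1_{\{|\psi|\le CR\eps\}}$, where $0\le\chi\le1$ is a continuous cutoff supported in a small neighborhood of $S'$. Substitute $\psi=\eps u$ as in the lower bound. The sum over $t$ becomes a Riemann sum with a continuous integrand, and the contribution is at most
\[
\frac{\eps^2}{L}\int\chi\int_{|u|\le CR}\Psi^n_L(u)\,\dd u\,\dd\nu+o(\eps^2).
\]

\emph{Conclusion.} Add all contributions, let $\eps\to0$ and then $n\to\infty$, and apply Lemma~\ref{lem:cell}(c). This gives
\begin{multline*}
\limsup_{\eps\to0}\frac{V_c-V}{\eps^2}\le\frac{L+1}{L}\int|D\psi|\,\K\,\dd\nu+CL^{-1/4}\\
+C_Le^{-R/2}+C_LR\,\limsup_{h\to0}\frac{|(S\setminus S')^{(h)}|_w}{h}.
\end{multline*}
By Assumption~\ref{ass:switch}, the infimum of the last term over $S'$ is zero. Finally let $R\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The upper bound is \eqref{eq:crude}. Now put $c=\eps^{4+p}$, and suppose that strategies with deterministic designs achieve $J_c-V=o(\eps^2)$ along a sequence $\eps\to0$. Then $\rho\to\rho^*$. The deterministic functions
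\[
B^\eps(t)=\sum_{t<\tau_i\le t+\eps^2}(\beta_i/\eps)^{-p}
\]
satisfy $\int_0^TB^\eps\dd t\le\eps^{-2}c\sum_i\beta_i^{-p}\to0$. Along a subsequence, $B^\eps(t)\to0$ for almost every $t$.

Use blocks with $k=L=1$. Given $\F_t$, the regret in $(t,t+\eps^2]$ is at least $\eps^3(\Phi^\eps_1(t,X_t)-B^\eps(t))^+$. As in \eqref{eq:window},
\[
J_c-V\ge\eps\int_0^{T-\eps^2}\!\!\int\bigl(\Phi^\eps_1(t,x)-B^\eps(t)\bigr)^+\rho_t(x)\,\dd x\,\dd t .
\]
The proof of \eqref{eq:fatou} applies to this integrand. It gives
\[
\liminf_{\eps\to0}\eps^{-2}(J_c-V)\ge\iint\Psi_1(u,0)\,\dd u\,\dd\nu,
\]
which is positive by Lemma~\ref{lem:pos}. This is a contradiction.
\end{proof}

\section{Isotropic example: an explicit Kalman gain}\label{sec:iso}

Put $\gamma_p=\sqrt{(2-p)/(2+p)}$ and $\kappa_p=(2\gamma_p)^{p/2-1}(1-\gamma_p^2)^{-p/2}$, with $\kappa_2=1$.

\begin{lemma}[Isotropic cell problems]\label{lem:iso}
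Let $a=a_0I$ and $\mathsf m=\tr M>0$. Then
\[
\Lambda(a,M)=\frac{4+p}{2+p}\,\mathsf m\,\bar z,\qquad \bar z=\Bigl(\frac{(2+p)\kappa_pa_0}{2\mathsf m}\Bigr)^{2/(4+p)} .
\]
For $p<2$, this long-run cost is attained by the periodic schedule in which the variance oscillates between $(1-\gamma_p)\bar z$ and $(1+\gamma_p)\bar z$. Moreover,
\[
\K(a,q)=K_p\,a_0^{2/(3+p)}|q|^{(1+p)/(3+p)},
\]
where $K_p\in(0,\infty)$ depends only on $p$.
\end{lemma}

\begin{proof}
The covariance is $z_sI$, and $\dot z_s=a_0$ between measurements. A jump from $z_+$ down to $z_-$ costs $(1/z_--1/z_+)^{p/2}$. The cycle between these two levels has average cost
\[
\omega(z_-,z_+)=\mathsf m\,\frac{z_++z_-}2+\frac{a_0(1/z_--1/z_+)^{p/2}}{z_+-z_-}.
\]
Let $\omega_*=\inf\omega$. Periodic schedules show that $\Lambda\le\omega_*$.

For the converse, put $\varphi(z)=(\mathsf mz^2/2-\omega_*z)/a_0$. Measurements at zero variance are useless and can be omitted. For any other schedule, with jumps from $z^i_+$ to $z^i_-$,
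\[
\int_0^L\mathsf mz_s\,\dd s+\sum_i\beta_i^{-p}-\omega_*L=\varphi(z_L)+\sum_i\frac{z_+^i-z_-^i}{a_0}\bigl(\omega(z^i_-,z^i_+)-\omega_*\bigr)\ge\min\varphi .
\]
Hence $\Lambda=\omega_*$. With $z_\pm=(1\pm\gamma)z$ we have
\[
\omega=\mathsf mz+a_0z^{-1-p/2}(2\gamma)^{p/2-1}(1-\gamma^2)^{-p/2}.
\]
Minimizing gives $\gamma=\gamma_p$ and $z=\bar z$. For $p=2$ the infimum is approached as $\gamma\to0$.

For the sign loss, the coordinates orthogonal to $q$ only supply independent randomness, so we may take $d=1$. Rescale space by $\varrho=(a_0/|q|)^{1/(3+p)}$ and time by $\varrho^2/a_0$. This gives $\K(a,q)=a_0\varrho^{-1-p}K_p$, where $K_p=\K(1,1)$. That $0<K_p<\infty$ follows from Theorem~\ref{thm:surface} and Example~\ref{ex:two}, applied with $b=0$, $\sigma=1$, $g=0$ and $\ell(x,\pm)=\pm\frac12\tanh x$.
\end{proof}

We do not know $K_p$ in closed form.

Now take the price $c/\beta$ of \cite{BDRT} and $a(x)=a_0(x)I$. Then $\gamma_1=1/\sqrt3$, and Theorem~\ref{thm:bulk} reads
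\[
V_c-V=\frac{5\,c^{2/5}}{2^{4/5}\,3^{3/10}}\;\E\int_0^Ta_0(X^*_t)^{2/5}\bigl(\tr M(t,X^*_t)\bigr)^{3/5}\dd t+o(c^{2/5}).
\]
In the original units, the schedule of Lemma~\ref{lem:iso} has noise variance and spacing
\[
\beta^2=\Bigl(\frac{3c^2a_0^2}{16(\tr M)^2}\Bigr)^{1/5},\qquad \Delta t=\frac{2\beta^2}{a_0}.
\]
Its Kalman gain is $2\gamma_1/(1+\gamma_1)=\sqrt3-1$, whatever the dimension, the drift and the costs. In Example~\ref{ex:quad}, $\tr M$ is the squared Frobenius norm of $D^2v$ divided by $4C_0$ wherever the constraint is inactive. The local design is then determined by the Hessian of the value function under full observation.

\appendix

\section{Regularity of the value function}\label{app:reg}

Let $P_t$ be the semigroup of $\frac12\tr(aD^2)$ and $k_t(x,y)$ its kernel. For $t\le T$ we use the classical bounds
\begin{equation}\label{eq:kernel}
k_t(x,y)+\sqrt t\,|D_xk_t(x,y)|\le CG_{Ct}(x-y),\qquad\|DP_t\phi\|_\infty\le C\|D\phi\|_\infty .
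\end{equation}
The first is in \cite{Fr}. The second follows from the Lipschitz dependence of the diffusion on its starting point.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Since $F_*$ is Lipschitz in $Dv$, a contraction argument based on \eqref{eq:kernel} solves
\[
v(t)=P_{T-t}g+\int_0^{T-t}P_sF_*(t+s)\,\dd s
\]
with $v$ and $Dv$ bounded. We apply the interior parabolic $L^q$ and Schauder estimates \cite{LSU} on the cylinders $[0,T]\times(x+B_1)$, with constants independent of $x$. As $F_*$ is bounded, the $L^q$ estimates make $Dv$, and hence $F_*$, H\"older continuous. The Schauder estimates then show that $v$ is classical, with $D^2v$ bounded and H\"older continuous. So $F_*$ is Lipschitz in $x$. The $L^q$ estimates for difference quotients of $v$ now bound $D^3v$ in $L^q$ on these cylinders, for every $q<\infty$. In particular $\int_Q|D^3v|\,w<\infty$.

Put $e(t)=\|Dv(t-h)-Dv(t)\|_\infty$. Subtracting the integral equations at $t-h$ and $t$, and using \eqref{eq:kernel}, gives
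\[
e(t)\le Ch+C\int_0^{T-t}s^{-1/2}e(t+s)\,\dd s .
\]
The singular Gronwall inequality yields $e\le Ch$.

We use two classical facts. A map in $W^{2,q}_{\mathrm{loc}}$, $q>d$, has a second order Taylor expansion almost everywhere, and on each ball it agrees with a $C^2$ map outside a set of arbitrarily small measure \cite{CZ}. A locally semiconcave function has a second order expansion almost everywhere (Alexandrov's theorem \cite{EG}).

For almost every $t$, the first fact applies to $Dv(t,\cdot)$. Let $\pi$ be such a $C^2$ map. At almost every point $x$ of the coincidence set, $x$ is a density point and both maps have expansions. There $Dv(t,x+y)-\pi(x+y)=o(|y|^2)$. Hence $F_*(t,\cdot)$ agrees to second order at $x$ with $\min_\alpha[b(\cdot,\alpha)\cdot\pi+\ell(\cdot,\alpha)]$. This function is locally semiconcave, so the second fact completes the proof.
\end{proof}

\section{Details on the densities}\label{app:dens}

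\begin{proof}[Proof of Lemma~\ref{lem:dens}]
For $\phi\in C_c^\infty$, It\^o's formula gives
\begin{equation}\label{eq:duhamel}
\E[\phi(X_t)\mid\F_s]=P_{t-s}\phi(X_s)+\int_s^t\E\bigl[b(X_u,\alpha_u)\cdot DP_{t-u}\phi(X_u)\mid\F_s\bigr]\dd u .
\end{equation}
By \eqref{eq:kernel}, the conditional laws $\mu_t$ of $X_t$ given $\F_s$ satisfy
\[
\mu_t\le CG_{C(t-s)}(\cdot-X_s)+C\int_s^t(t-u)^{-1/2}\,\mu_u*G_{C(t-u)}\,\dd u .
\]
Iterate this inequality, using the semigroup property of $G$. The resulting series converges and the mass of the remainder tends to zero. This gives the Gaussian bound, and integration against $\mu_0$ gives $\rho_t\le Cw$. The same argument applies to $X^*$.

A diffusion with bounded measurable drift and bounded, uniformly elliptic, H\"older continuous diffusion matrix has a continuous transition density with two-sided Gaussian bounds \cite{MPZ}. So $\rho^*$ is continuous and positive for $t>0$.

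Put $b^*(t,x)=b(x,\alpha^*(t,x))$ and
\[
e(t,x)=\rho_t(x)\,\E\bigl[\,|b(x,\alpha_t)-b^*(t,x)|\bigm|X_t=x\bigr].
\]
For $\delta>0$, let $r_\delta(t,x)$ be the infimum of $r(t,x,\alpha)$ over those $\alpha$ with $|b(x,\alpha)-b^*(t,x)|\ge\delta$. It is positive outside $S$. For every $\kappa>0$,
\[
\int_Qe\le T\delta+C|\{r_\delta<\kappa\}|_w+\frac C\kappa\,\E\int_0^Tr(t,X_t,\alpha_t)\dd t .
\]
Under Assumption~\ref{ass:unique}, it follows that $e\to0$ in $L^1(Q)$ when the regret tends to zero. As $e$ is bounded, it also tends to zero in $L^q(Q)$ for a fixed $q>d+2$.

Subtract the unconditional versions of \eqref{eq:duhamel} for $X$ and $X^*$, with $s=0$. By \eqref{eq:kernel} and H\"older's inequality,
\[
\|\rho_t-\rho^*_t\|_\infty\le C\|e\|_{L^q(Q)}+C\int_0^t(t-u)^{-1/2}\|\rho_u-\rho^*_u\|_\infty\,\dd u .
\]
The singular Gronwall inequality gives the last claim.
\end{proof}

\end{document}
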